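# CONDITIONAL TESTS FOR HIGH-DIMENSIONAL REGRESSION WHEN THE CONDITIONING SET IS SELECTED FROM THE SAME DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conditional U-statistic test (CUT) asks whether a given set of predictors exhausts the signal in a linear model. Its theory fixes that set in advance. We show that the set may be selected from the same data, with no sample splitting and no change in the critical value. We consider $p\ge n$ Gaussian predictors with covariance eigenvalues bounded away from zero and infinity, and independent errors with finite variance. The selection rule returns at most $q$ predictors and relies on a working set of expected size at most $k$, where $k\ge q$. Marginal screening, forward regression and best subset selection have $k=q$. If $q\log(ep/q)=o(n)$ and $k\log(ep/k)=o(\sqrt p)$, the CUT has asymptotically exact size on the event that the selected model is correct. With normal errors and omitted coefficients of bounded norm, its power is the average of its fixed-set powers. Two limit laws, for independent predictors under the global null, show that the restrictions are needed. Marginal screening shifts the statistic by $-\sqrt2\,q\log(p/q)/\sqrt p$ when this quantity is bounded. If $p/n\to\infty$, the worst unrestricted rule shifts it by $\sqrt2\,q\log(p/q)/\sqrt n$ when this quantity is bounded.

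*Key words and phrases:* Hypothesis testing, post-selection inference, Stein's method, U-statistic, variable screening.

## 1. Introduction

After a screening or regularization method has produced a small model, the analyst wants to know whether anything was left behind. Guo, Zhong, Duan and Cui (2022) proposed the conditional U-statistic test (CUT) for this purpose, together with a two-stage version with screening (CUTS). Their theorems treat the conditioning set as fixed. In their cardiomyopathy example, however, it consists of the top-ranked genes in the very sample that is tested, and genes are added until the test stops rejecting. The same paper warns that spurious correlation invalidates a test of the variables *retained* by screening, unless the sample is split. We ask what happens to a test of the variables that were *left out*.

Consider the linear model
$$Y=\beta_0\mathbf 1+X\beta+\varepsilon, \tag{1.1}$$
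where $X$ is an $n\times p$ matrix with rows $X_i^\top$ and columns $x_j$. Let $S_*=\{j:\beta_j\ne0\}$, and let $\hat S$ be a set of predictors computed from $(X,Y)$. The hypotheses are
$$H_0:S_*\subseteq\hat S\qquad\text{versus}\qquad H_1:S_*\not\subseteq\hat S. \tag{1.2}$$
Both the residuals and the list of tested predictors now depend on the selection.

Quadratic tests of a prespecified block of coefficients are well developed. Zhong and Chen (2011) and Cui, Guo and Zhong (2018) treated the global null. Guo et al. (2022) allowed a conditioning set of size $O(n^a)$ with $a<1/3$. Chen, Li and Chen (2023) and Yang, Guo and Zhu (2022) allowed a high-dimensional sparse nuisance block, estimated by penalization. In all of these works the tested block is fixed.

We make three contributions, for Gaussian predictors whose covariance has bounded spectrum. Write $\ell(x)=x\log(ep/x)$. First, we identify a property that common selection algorithms share: a predictor that the algorithm never picks up cannot alter its output. If at most $k$ predictors are picked up on average, we prove a Berry–Esseen bound of order $\ell(k)/\sqrt p$ for the standardized statistic under $H_0$, conditionally on the selected set, its columns and the response. The selection may be driven entirely by noise. Second, we deduce that the unadjusted test is valid when $\ell(k)=o(\sqrt p)$ and the selected size $q$ satisfies $\ell(q)=o(n)$. Under normal errors we also obtain its power. Third, for independent predictors under the global null, we find the exact distortion at two thresholds: $\ell(q)\asymp\sqrt p$ for marginal screening, and $\ell(q)\asymp\sqrt n$ for unrestricted selection when $p/n\to\infty$.

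Existing approaches to post-selection inference pay for selection in some way. Some reserve part of the sample (Wasserman and Roeder (2009); see Carpentier and Verzelen (2021) for a U-statistic test of sparsity, and Yüzbaşı (2026) for a maximum test of a selected null). Others characterize the selection event (Lee et al. (2016); Fithian et al. (2015)), protect against all selections (Berk et al. (2013)), or randomize the selection (Zrnic and Jordan (2023)). Zhao, Witten and Shojaie (2021) justify unadjusted inference when the Lasso support is asymptotically deterministic. Our positive results use none of these devices.

The closest probabilistic results concern the asymptotic independence of a sum and a maximum (Chow and Teugels (1978); Feng et al. (2022)). We replace the maximum by the output of a general algorithm, let the summands depend on that output, and obtain a rate. Our condition on the algorithm is related to stable sample compression (Bousquet et al. (2020)), applied to columns rather than observations. It is also related to the hull operators of Last and Molchanov (2022), who prove normal approximations for Poisson processes. The guiding principle, that a function of small total influence is nearly uncorrelated with a long sum, is familiar for Boolean functions (Benjamini, Kalai and Schramm (1999)).

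Section 2 treats validity and power. Section 3 gives the two thresholds and a result for the CUTS. Section 4 discusses limitations, and the Appendix contains the proofs.

## 2. The Conditional Test after Selection

### 2.1. Test statistic

For $S\subseteq\{1,\dots,p\}$, let $X_S$ be the corresponding submatrix, with rows $X_{iS}^\top$. Let $r_S$ be the least squares residual of $Y$ on $(\mathbf 1,X_S)$. For an array $V$ with rows $V_i^\top$, put
$$\Delta_{ii'}(V)=(V_i-\bar V)^\top(V_{i'}-\bar V)+\frac{\|V_i-V_{i'}\|^2}{2n}.$$
The statistic of Guo et al. (2022) and its studentized form are
$$T_n(S)=\frac{(1-2/n)^{-2}}{n(n-1)}\sum_{i\ne i'}\Delta_{ii'}(X_{S^c})\Delta_{ii'}(r_S),\qquad \hat Z_S=\frac{nT_n(S)}{\hat\sigma_S^2\sqrt{2\hat\tau(S^c)}}. \tag{2.1}$$
We take $\hat\sigma_S^2=\|r_S\|^2/n$. For a set $D$, $\hat\tau(D)$ is the average of
$$\tfrac14\{(X_{i_1D}-X_{i_2D})^\top(X_{i_3D}-X_{i_4D})\}^2$$
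over distinct $i_1,\dots,i_4$. This is their unbiased estimator of $\operatorname{tr}(\Sigma_{DD}^2)$, where $\Sigma$ is the covariance matrix of $X_i$. We study the test that rejects (1.2) when $\hat Z_{\hat S}\ge z_\alpha$, the upper $\alpha$ quantile of $N(0,1)$.

Let $H=I-\mathbf 1\mathbf 1^\top/n$ and $u=u_S=r_S/\|r_S\|$, and define
$$A_S=\Big(1-\frac1n\Big)^2uu^\top-\Big(1-\frac1{2n}\Big)H\operatorname{diag}(u_1^2,\dots,u_n^2)H+\frac{H}{2n^2}. \tag{2.2}$$
If $r_S=0$, set $u_S=0$, $A_S=0$ and $\hat Z_S=0$. Lemma 1 below shows that $T_n(S)$ is proportional to $Q_S=\sum_{j\notin S}x_j^\top A_Sx_j$. Our finite-sample bound concerns
$$Z_S=\frac{Q_S}{\|A_S\|_F\sqrt{2\operatorname{tr}(\Sigma_{S^cS^c}^2)}}. \tag{2.3}$$

### 2.2. Selection rules

A selection rule is a measurable map $\hat S=\hat S(X,Y,\omega)$. Here $\omega$ is independent of the data and represents folds, subsamples or external information.

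**Definition 1.** A measurable set-valued map $\hat V$ is a *working set* for $\hat S$ if $\hat S(X,Y,\omega)=\hat S(X',Y,\omega)$ whenever $X$ and $X'$ differ only in a column $j$ with $j\notin\hat V(X,Y,\omega)\cup\hat V(X',Y,\omega)$.

The algorithm may inspect every column. The requirement is only that a column which loses under both inputs has no effect on the winners.

**Proposition 1.** *Suppose that a procedure has $m$ stages. Stage $t$ returns a minimizer $V_t$ of a criterion $c_t(V)\in(-\infty,\infty]$ over subsets $V$, with ties broken by a fixed ordering. Suppose that $c_t(V)$ depends only on $Y$, $\omega$, the sets $V,V_1,\dots,V_{t-1}$, and the columns indexed by these sets. Then $\hat V=\bigcup_tV_t$ is a working set for every function of $(V_1,\dots,V_m)$.*

Thus $\hat V=\hat S$ for screening by any marginal utility, for forward regression, and for best subset selection with or without an information criterion. The same holds for the support of a sparsest Lasso solution: take $c(V)$ to be the smallest penalized loss among vectors supported in $V$, and order the subsets by size. For iterated screening, or a Lasso cross-validated over a fixed grid, $\hat V$ is the union of the intermediate supports.

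### 2.3. Asymptotic distributions

We use the following conditions. All limits are taken as $n\to\infty$.

(C1) The rows of $X$ are i.i.d. $N(\mu,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$ for a constant $\kappa$. Moreover, $4\le n\le p$ and $1\le q\le n/2$.

(C2) The errors are i.i.d. and independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$. Their law does not depend on $n$.

(C3) $|\hat S|\le q$, and $\hat S$ has a working set with $\mathbb E|\hat V|\le k$, where $q\le k\le p$.

(C4) $\ell(q)=o(n)$ and $\ell(k)=o(\sqrt p)$.

Condition (C1) is stronger than the elliptical design assumption of Guo et al. (2022), but it does not require $\Sigma$ to be known or sparse. Condition (C3) is the only assumption on the algorithm. In particular, we assume neither sure screening nor a minimal signal strength. When $p=O(n^2)$, the second part of (C4) implies the first.

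Let $\mathcal F=\sigma(\hat S,X_{\hat S},Y,\omega)$. It contains the selected model and everything obtained by refitting that model.

**Theorem 1.** *Assume (C1)–(C3). There is a constant $C$, depending only on $\kappa$, such that for every $t\in\mathbb R$ and every $B\in\mathcal F$ contained in $\{S_*\subseteq\hat S,\ \|A_{\hat S}\|_F\ge1/2\}$,*
$$\big|\mathbb P(Z_{\hat S}\le t,\,B)-\Phi(t)\mathbb P(B)\big|\le C\,\frac{k\log(ep/k)}{\sqrt p}. \tag{2.4}$$

The restriction on $A_{\hat S}$ is observable, and it holds whenever $r_{\hat S}\ne0$ and $\|u_{\hat S}\|_\infty+3/n\le1/2$. The sample size does not enter (2.4). The bound therefore applies even when selection absorbs a large part of the noise into the fit.

**Theorem 2.** *Assume (C1)–(C4). Then, uniformly over $t\in\mathbb R$ and events $B\in\mathcal F$ contained in $\{S_*\subseteq\hat S\}$,*
$$\mathbb P(\hat Z_{\hat S}\le t,\,B)-\Phi(t)\mathbb P(B)\to0 .$$
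*In particular, $\mathbb P(\hat Z_{\hat S}\ge z_\alpha,\ S_*\subseteq\hat S)=\alpha\,\mathbb P(S_*\subseteq\hat S)+o(1)$.*

Theorem 2 also justifies enlarging the model until the test accepts. The deduction is the usual fixed-sequence argument; see Fithian et al. (2015).

**Corollary 1.** *Let $\hat S_1,\dots,\hat S_m$ be stage outputs of a procedure as in Proposition 1, each of size at most $q$, with $\mathbb E|\hat V|\le k$ and $q\le k\le p$. Assume (C1), (C2) and (C4). Let $\hat t$ be the first step at which the CUT does not reject ($m+1$ if there is none). Let $t_*$ be the first step with $S_*\subseteq\hat S_t$ ($\infty$ if there is none). Then $\limsup\mathbb P(\hat t>t_*)\le\alpha$.*

We turn to power. Put $\Sigma_{|S}=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\Sigma_{SS^c}$ and
$$\sigma_S^2=\sigma^2+\beta_{S^c}^\top\Sigma_{|S}\beta_{S^c},\qquad \lambda_S=\frac{n\,\beta_{S^c}^\top\Sigma_{|S}^2\beta_{S^c}}{\sigma_S^2\sqrt{2\operatorname{tr}(\Sigma_{S^cS^c}^2)}}.$$

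**Theorem 3.** *Assume (C1)–(C4) with normal errors. Suppose that $\mathbb P(\|\beta_{\hat S^c}\|\le K\sigma)\to1$ for a constant $K$. Then*
$$\mathbb P(\hat Z_{\hat S}\ge z_\alpha)-\mathbb E\,\Phi(-z_\alpha+\lambda_{\hat S})\to0. \tag{2.5}$$

For a nonrandom set $S$, (2.5) gives the power $\Phi(-z_\alpha+\lambda_S)$. Hence a selected set is tested, on average, with the power it would have had if it had been specified in advance. Selecting the same set on one half of the sample and testing on the other would halve $\lambda_S$.

## 3. Sharp Thresholds and the Test with Screening

### 3.1. Two thresholds

The next theorem shows that neither the order of (2.4) nor the role of the working set is an artifact of the proof.

**Theorem 4.** *Assume (C1) and (C2) with $\Sigma=I$ and $\beta=0$. Suppose that $\ell(q)=o(n)$, and let $c\in[0,\infty)$.*

*(i) Let $\hat S$ index the $q$ largest values of $|x_j^\top HY|$. If $\ell(q)/\sqrt p\to c$, then*
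$$\hat Z_{\hat S}\xrightarrow{D}N(-\sqrt2\,c,\,1).$$

*(ii) If $p/n\to\infty$ and $\ell(q)/\sqrt n\to c$, then*
$$\max_{|S|\le q}\hat Z_S\xrightarrow{D}N(\sqrt2\,c,\,1).$$

The rule in (i) is the sure independence screening of Fan and Lv (2008), which has $k=q$. Its limiting size is $\Phi(-z_\alpha-\sqrt2c)$, so $o(\sqrt p)$ in (C4) cannot be relaxed to $O(\sqrt p)$. By (ii), the largest limiting size over all rules is $\Phi(-z_\alpha+\sqrt2c)$. At that same $q$, every rule with $k=O(q)$ has limiting size $\alpha$.

For example, let $p\asymp n^{3/2}$. An unrestricted analyst can inflate the size with a model of order $n^{1/2}/\log n$. Forward regression can run for $o(n^{3/4}/\log n)$ steps without affecting it.

**Remark 1.** The two shifts have different sources. In (i), screening trims the $q$ largest terms from a sum of $p$ squares. In (ii), the rule chooses columns that tilt the residual toward a direction in which the *unselected* columns have excess sample variance. Such a rule makes essential use of columns that it does not select.

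**Remark 2.** The proof of Theorem 1 uses the working set only to bound a total influence. This is the expected number of unselected columns whose resampling, given the rest of the data, changes $\hat S$. The theorem holds for any rule with $|\hat S|\le q$ whose total influence is at most $2k$.

### 3.2. The two-stage procedure

The CUTS splits the sample at random. On the first part it screens $d$ of the remaining predictors, by the method of Barut, Fan and Verhasselt (2016). On the second part, of size $n_2$, it tests them by (2.1), with the screened set in place of $S^c$. If $\hat S$ has seen the whole sample, the screened set is no longer independent of the second part. The following result covers this case.

**Proposition 2.** *Assume (C1)–(C3), with $\hat S$ computed from the whole sample. Suppose that the split is independent of the data. Suppose also that the screened set is a subset of $\hat S^c$ of size $d\le n_2$, determined by $\hat S$ and the first part. If $\ell(k)=o(\sqrt d)$, then the CUTS satisfies*
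$$\mathbb P(\text{reject},\ S_*\subseteq\hat S)=\alpha\,\mathbb P(S_*\subseteq\hat S)+o(1).$$

## 4. Discussion

Under (C1)–(C4), the CUT can check a selected model on the data that selected it. The protection comes from the number of tested predictors, together with the small number of predictors that can influence the algorithm.

Several questions remain. Our proof uses Gaussian integration by parts and a bounded spectrum, so it covers neither heavy-tailed designs nor strong factors. We do not claim that the condition in Proposition 2 is sharp. Finally, the constant in (2.4) is not evaluated and we report no simulations. The results therefore do not certify the p-values in a sample as small as the 30 observations of the cardiomyopathy study.

## Appendix

## A. Technical Proofs

The statistics are invariant to location shifts, so we take $\mu=0$ and $\beta_0=0$. The function $\ell$, with $\ell(0)=0$, is increasing and concave on $[0,p]$. There are at most $e^{\ell(q)}$ sets of size at most $q$, and $\ell(q)\ge\max(q,\log p)$. Matrix norms without a subscript are operator norms.

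We use three standard inequalities.

- For a standard normal vector $\eta$, a symmetric matrix $F$ and $x>0$ (Rudelson and Vershynin (2013)),
$$\mathbb P\{|\eta^\top F\eta-\operatorname{tr}F|>C(\|F\|_F\sqrt x+\|F\|x)\}\le2e^{-x}. \tag{A.1}$$
- The singular values of an $N\times s$ standard normal matrix, $s\le N$, lie within $\sqrt s+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek (2001)). By a union bound, when $\ell(q)=o(n)$,
$$\max_{|S|\le q}\|n^{-1}X_S^\top X_S-\Sigma_{SS}\|=O_P\big(\sqrt{\ell(q)/n}\big), \tag{A.2}$$
and the same holds with $HX_S$ in place of $X_S$.
- A polynomial $f$ of degree four in Gaussian variables satisfies $\|f\|_{L^m}\le(m-1)^2\|f\|_{L^2}$ for $m\ge2$ (Janson (1997), Theorem 5.10).

**Proof of Proposition 1.** Let $X$ and $X'$ differ only in column $j$, and suppose that $j$ lies in neither working set. If the first $t-1$ outputs agree, the two criteria at stage $t$ agree on all sets not containing $j$. Each output at stage $t$ is the first minimizer among those sets, so these outputs agree as well. Induction completes the proof. ∎

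**Lemma 1.** *For every set $D$,*
$$\sum_{i\ne i'}\Delta_{ii'}(X_D)\Delta_{ii'}(r_S)=\|r_S\|^2\sum_{j\in D}x_j^\top A_Sx_j.$$
*Moreover, $\operatorname{tr}A_S=0$ and $\|A_S-uu^\top\|_F\le\|u\|_\infty+3/n$.*

**Proof of Lemma 1.** Assume $r_S\ne0$. By additivity over columns, it suffices to consider one centered column $x$. For this column, $\Delta_{ii'}(x)=(1-1/n)x_ix_{i'}+(x_i^2+x_{i'}^2)/(2n)$. Since $u$ is centered and has unit length,
$$\sum_{i':i'\ne i}\Delta_{ii'}(u)=\frac1{2n}-\frac{u_i^2}2,\qquad \sum_{i\ne i'}x_ix_{i'}\Delta_{ii'}(u)=\Big(1-\frac1n\Big)(x^\top u)^2-\sum_ix_i^2u_i^2.$$
Substitution gives (2.2). The trace is $(1-1/n)\{(1-1/n)-(1-1/(2n))+1/(2n)\}=0$. The norm bound follows from $\sum_iu_i^4\le\|u\|_\infty^2$. ∎

### A common setting

To treat the CUT and the CUTS together, let the tested set be $D=D_S(\omega)\subseteq S^c$, with $d\le|D|\le2d$. For the CUT, $D=S^c$ and $d=p/2$. In (2.1), (2.3) and $Q_S$, replace $S^c$ by $D$. Let $\mathcal S$ be one of the families
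$$\mathcal S_0=\{S\supseteq S_*:|S|\le q\},\qquad \mathcal S_1=\{S:|S|\le q,\ \|\beta_{S^c}\|\le K\sigma\},$$
where $\mathcal S_1$ is used only with normal errors. Constants depend only on $\kappa$, and in the second case also on $K$. We often suppress the subscript $S$.

Fix $S\in\mathcal S$, and put
$$\mathcal F_S=\sigma(X_S,Y,\omega),\qquad e=\{Y-\mathbb E(Y\mid X_S)\}/\sigma_S,\qquad \theta=\Sigma_{|S}\beta_{S^c}/\sigma_S.$$
Conditionally on $\mathcal F_S$,
$$X_{S^c}=M+G,\qquad M=X_S\Sigma_{SS}^{-1}\Sigma_{SS^c}+e\theta^\top,$$
where the rows of $G$ are i.i.d. $N(0,\Gamma)$ and $\Gamma=\Sigma_{|S}-\theta\theta^\top$. For $S\in\mathcal S_0$ we have $\theta=0$, and this representation needs only the independence of $\varepsilon$ and $X$.

Since $\Gamma^{-1}=(\Sigma^{-1})_{S^cS^c}+\beta_{S^c}\beta_{S^c}^\top/\sigma^2$, the eigenvalues of $\Gamma$ lie in $[C^{-1},C]$. The matrix $\Sigma_{DD}-\Gamma_{DD}$ is positive semidefinite with rank at most $q+1$, so
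$$0\le\operatorname{tr}(\Sigma_{DD}^2)-\operatorname{tr}(\Gamma_{DD}^2)\le Cq. \tag{A.3}$$

Let $\Pi$ be the coordinate projection of $\mathbb R^{S^c}$ onto the coordinates in $D$. For $j\notin S$, let $s_j$, $a_j$ and $b_j$ be the $j$th columns of $G\Gamma^{-1}$, $G\Pi$ and $G\Pi\Gamma$, respectively. Define
$$R=\operatorname{tr}(G^\top AG\Pi)=\sum_{j\notin S}s_j^\top Ab_j,\qquad U=2\sum_{j\notin S}a_j^\top A^2b_j,$$
$$v^2=2\|A\|_F^2\operatorname{tr}(\Gamma_{DD}^2),\qquad W=R/v.$$
Then $\mathbb E(R\mid\mathcal F_S)=0$ and $\mathbb E(U\mid\mathcal F_S)=v^2$. Also, $v^2\ge d/C$ whenever $\|A\|_F\ge1/2$.

Let $\Theta=uu^\top+H\operatorname{diag}(u_i^2)H+n^{-2}H$ and $|x|_\Theta^2=x^\top\Theta x$. We have $-\Theta\preceq A\preceq\Theta$ and $\operatorname{tr}\Theta\le3$. Hence $\|A\|_F\le3$, and
$$|x^\top Ay|\le|x|_\Theta|y|_\Theta,\qquad \|Ax\|^2\le3|x|_\Theta^2. \tag{A.4}$$
Finally, let $\xi_1,\dots,\xi_p$ be i.i.d. $N(0,I_n)$ and independent of everything else. Put
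$$\rho_j=|s_j|_\Theta^2+|a_j|_\Theta^2+|b_j|_\Theta^2+|\xi_j|_\Theta^2.$$

**Lemma 2.** *There is a random variable $L\ge\ell(q)$, with $\mathbb P\{L>\ell(q)+y\}\le Ce^{-y}$ for $y\ge0$, such that the following hold simultaneously for all $S\in\mathcal S$:*

*(a) $\|\Theta^{1/2}X_S\|_F^2\le CL$;*

*(b) $\sum_{j\in J}\rho_j\le C\{L+\ell(|J|)\}$ for every $J\subseteq S^c$;*

*(c) $|R|+|U-v^2|\le C(\sqrt{dL}+L)$;*

*(d) $|Q-R-\operatorname{tr}(M^\top AM\Pi)|\le C\sqrt L\,\|\Theta^{1/2}M\|_F$.*

**Proof of Lemma 2.** It suffices to show that each bound holds with $L=\ell(q)+y$, for all $S$, outside an event of probability $Ce^{-y}$. We then take $L$ to be the smallest admissible value that is at least $\ell(q)$.

For (a), the identity $X_S^\top u=0$ gives $\|\Theta^{1/2}X_S\|_F^2\le8\max_i\|X_{iS}\|^2$. Apply (A.1) with $x=2\ell(q)+y$ to each of the at most $e^{2\ell(q)}$ pairs $(i,S)$.

For (b), fix $S$ and $J$, and condition on $\mathcal F_S$. Each of the four sums is the squared norm of a centered Gaussian vector with covariance $\Lambda\otimes\Theta$, where $\Lambda$ is $|J|\times|J|$ and $\|\Lambda\|\le C$. By (A.1), it is at most $C(|J|+x)$ except with probability $2e^{-x}$. Take $x=\ell(q)+2\ell(|J|)+y$ and sum over $S$ and $J$, using $\sum_{m=1}^pe^{-\ell(m)}\le1$.

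For (c), given $\mathcal F_S$, the variables $R$ and $U$ are quadratic forms in a standard normal vector. Their matrices are
$$(\Gamma^{1/2}\Pi\Gamma^{1/2})\otimes A\qquad\text{and}\qquad 2(\Gamma^{1/2}\Pi\Gamma\Pi\Gamma^{1/2})\otimes A^2.$$
Both have Frobenius norm at most $C\sqrt d$ and operator norm at most $C$. Apply (A.1) with $x=\ell(q)+y$ and sum over $S$.

In (d), the difference equals $2\operatorname{tr}(M^\top AG\Pi)$. It is conditionally centered normal, with variance at most $C\|\Theta^{1/2}M\|_F^2$ by (A.4). A union bound over $S$ completes the proof. ∎

The next lemma is the main step. It combines Stein's method through Gaussian integration by parts, as in Nourdin and Peccati (2009), with a cancellation that removes every column to which the selection is insensitive.

**Lemma 3.** *Assume (C1)–(C3). For $S\in\mathcal S$, let $t_S$ be a real number, and let $B_S\in\mathcal F_S$ be contained in $\{\|A_S\|_F\ge1/2\}$. Put $B=\bigcup_{S\in\mathcal S}(B_S\cap\{\hat S=S\})$. Then*
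$$\Big|\mathbb E\big[1_B\{1(W_{\hat S}\le t_{\hat S})-\Phi(t_{\hat S})\}\big]\Big|\le C\ell(k)/\sqrt d.$$

**Proof of Lemma 3.** *Step 1: integration by parts.* Let $g=g_S$ be the bounded solution of
$$g'(w)-wg(w)=1(w\le t_S)-\Phi(t_S).$$
It is Lipschitz, with $|g|\le1$ and $|g'|\le1$ (Chen, Goldstein and Shao (2011), Lemma 2.3). For $j\notin S$, define
$$F_j^S(X)=v^{-1}g(W)\,s_j^\top Ab_j-2v^{-2}g'(W)\,a_j^\top A^2b_j$$
on $B_S$, and $F_j^S(X)=0$ elsewhere. The dependence on $(Y,\omega)$ is suppressed. On $B_S$,
$$1(W\le t_S)-\Phi(t_S)=(1-U/v^2)g'(W)-\sum_{j\notin S}F_j^S(X). \tag{A.5}$$

Let $\mathcal G_j$ be generated by $Y$, $\omega$ and all columns other than $x_j$. Given $\mathcal G_j$, the column $x_j$ has law $N(m_j,\nu_jI)$, where $\nu_j=1/(\Gamma^{-1})_{jj}$ and $x_j-m_j=\nu_js_j$. This conditional law does not depend on which $S\in\mathcal S$ with $j\notin S$ is used to describe it.

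The quantities $A$, $v$ and $1_{B_S}$ are $\mathcal G_j$-measurable. As functions of $x_j$,
$$\nabla W=2Aa_j/v,\qquad \operatorname{div}(Ab_j)=(\Pi\Gamma)_{jj}\operatorname{tr}A=0.$$
Gaussian integration by parts, applied to the vector field $v^{-1}g(W)Ab_j$, therefore yields
$$\mathbb E\{F_j^S(X)\mid\mathcal G_j\}=0. \tag{A.6}$$

*Step 2: cancellation.* Let $X^{(j)}$ be $X$ with column $j$ replaced by $m_j+\sqrt{\nu_j}\,\xi_j$. Write $\hat S^{(j)}=\hat S(X^{(j)},Y,\omega)$. The pair $(X,X^{(j)})$ is exchangeable given $(Y,\omega)$. By (A.6), $\mathbb E\{F_j^S(X^{(j)})\mid X,Y,\omega\}=0$. Hence
$$\mathbb E\big[1(\hat S=S)F_j^S(X)\big]=\mathbb E\big[1(\hat S=S)\{F_j^S(X)-F_j^S(X^{(j)})\}\big].$$
The event $\{\hat S=\hat S^{(j)}=S\}$ is symmetric in the pair, while the difference in braces is antisymmetric. This event therefore contributes zero.

Let $J=\{j\notin\hat S:\hat S^{(j)}\ne\hat S\}$ if $\hat S\in\mathcal S$, and let $J=\emptyset$ otherwise. Summing over $S$ and $j$ gives
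$$\mathbb E\Big[1_B\sum_{j\notin\hat S}F_j^{\hat S}(X)\Big]=\mathbb E\Big[1_B\sum_{j\in J}\{F_j^{\hat S}(X)-F_j^{\hat S}(X^{(j)})\}\Big]. \tag{A.7}$$
If $j\in J$, then $j$ belongs to the working set of $X$ or to that of $X^{(j)}$. By exchangeability, $\mathbb P(j\in J)\le2\,\mathbb P(j\in\hat V)$. Thus $\mathbb E|J|\le2k$.

*Step 3: the remaining terms.* Passing from $X$ to $X^{(j)}$ adds $\sqrt{\nu_j}\xi_j-\nu_js_j$ to column $j$ of $G$. It changes each of $s_j$, $a_j$ and $b_j$ by a bounded multiple of this vector, and leaves $A$, $\Theta$ and $v$ unchanged. By (A.4),
$$|F_j^S(X)|+|F_j^S(X^{(j)})|\le C\rho_j/\sqrt d.$$
Lemma 2(b) holds for all pairs $(S,J)$ at once, so it applies to the random pair $(\hat S,J)$. By Jensen's inequality, the absolute value of (A.7) is at most
$$Cd^{-1/2}\{\mathbb EL+\ell(\mathbb E|J|)\}\le C\ell(k)/\sqrt d.$$
By Lemma 2(c),
$$\mathbb E\big[1_B|1-U_{\hat S}/v_{\hat S}^2|\big]\le C\,\mathbb E\big(\sqrt{L/d}+L/d\big)\le C\ell(q)/\sqrt d.$$
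The lemma now follows from (A.5). ∎

**Proof of Theorem 1.** We prove the bound $C\ell(k)/\sqrt d$ in the common setting, with $\mathcal S=\mathcal S_0$. We may assume that $\ell(k)\le\sqrt d$, since otherwise the bound is trivial. Every event $B$ in the theorem has the form used in Lemma 3.

Because $\theta=0$, Lemma 2(a) gives $\|\Theta^{1/2}M\|_F^2\le CL$. Lemma 2(d) and (A.4) then give $|Q-R|\le CL$. By (A.3), the reciprocal of the denominator of $Z_S$ differs from $1/v$ by at most $Cqd^{-3/2}$ on $B_S$. Together with Lemma 2(c), these bounds show that, on $B\cap\{L\le2\ell(q)\}$,
$$|Z_{\hat S}-W_{\hat S}|\le\frac{CL}{\sqrt d}+\frac{Cq(\sqrt{dL}+L)}{d^{3/2}}\le\frac{C\ell(q)}{\sqrt d}.$$
Also, $\mathbb P\{L>2\ell(q)\}\le C/p$. Apply Lemma 3 with $t_S=t\pm C\ell(q)/\sqrt d$, and use the Lipschitz continuity of $\Phi$. ∎

**Lemma 4.** *Assume (C1), (C2) and $\ell(q)=o(n)$. The following hold uniformly over $S\in\mathcal S$.*

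*(a) $\|He\|^2/n=1+o_P(1)$. Moreover, $\|u-He/\sqrt n\|$, $\|u\|_\infty$ and $\|A-uu^\top\|_F$ are all $o_P(1)$.*

*(b) $\hat\tau(D)/\operatorname{tr}(\Sigma_{DD}^2)=1+o_P(1)$, provided either that $D=S^c$, or that $|D|=d\le n$ and $\ell(q)=o(\sqrt d)$.*

**Proof of Lemma 4.** Let $H_S$ be the projection onto the column space of $HX_S$. Then $r_S=\sigma_S(H-H_S)e$, and $e$ is independent of $X_S$. This column space is uniformly distributed in $\mathbf 1^\perp$. Given $e$ with $He\ne0$, the ratio $\|H_Se\|^2/\|He\|^2$ is therefore distributed as $\chi^2_{|S|}/(\chi^2_{|S|}+\chi^2_{n-1-|S|})$, with independent chi-squares. By (A.1) and a union bound, it is $O_P(\ell(q)/n)$ uniformly in $S$.

Furthermore, $\|He\|^2/n\to1$ and $\|He\|_\infty/\sqrt n\to0$ in probability, uniformly in $S$. For $\mathcal S_0$, this holds because $e=\varepsilon/\sigma$ for every $S$ and the errors have finite variance. For $\mathcal S_1$, it follows from Gaussian tail bounds and a union bound. Part (a) now follows from Lemma 1.

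For a fixed $D$, $\hat\tau(D)$ is a U-statistic of order four. Its kernel has second moment $O(|D|^2)$, and its first projection has variance $\operatorname{tr}(\Sigma_{DD}^4)/2$. Hoeffding's variance formula gives
$$\mathbb E\{\hat\tau(D)/\operatorname{tr}(\Sigma_{DD}^2)-1\}^2\le C\{(n|D|)^{-1}+n^{-2}\}. \tag{A.8}$$

Suppose first that $D=S^c$. Apply (A.8) to the set of all predictors. The quantity $\hat\tau(D)^{1/2}$ is a seminorm of $X_DX_D^\top$, so deleting $S$ changes it by at most $\hat\tau(S)^{1/2}$. By (A.2), uniformly in $S$,
$$\hat\tau(S)\le Cn^{-2}\|X_SX_S^\top\|_F^2\le Cqn^{-2}\|X_S\|^4=O_P(q)=o_P(p).$$
Deleting $S$ changes $\operatorname{tr}(\Sigma^2)$ by $O(q)$. This proves the first case.

In the second case, condition on $\omega$. Each relative error is a Gaussian polynomial of degree four, whose $L^2$ norm is at most $C/d$ by (A.8). With $m=\ell(q)+2$, the expected maximum over $S$ of its absolute value is at most $Ce^{\ell(q)/m}m^2/d\to0$. ∎

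**Proof of Theorem 2, Corollary 1 and Proposition 2.** By Lemma 1,
$$\hat Z_S=\Big(1-\frac2n\Big)^{-2}\frac n{n-1}\,\frac{Q_S}{\sqrt{2\hat\tau(D)}}. \tag{A.9}$$
Lemma 4 shows that $\|A_S\|_F=1+o_P(1)$ and $\hat Z_S=\{1+o_P(1)\}Z_S$, uniformly over $\mathcal S_0$. Apply Theorem 1 to $B\cap\{\|A_{\hat S}\|_F\ge1/2\}$, and note that $\sup_t|\Phi(at)-\Phi(t)|\to0$ as $a\to1$. This proves Theorem 2.

For Corollary 1, the rule $\hat S=\hat S_{\min(t_*,m)}$ satisfies (C3) by Proposition 1. If $\hat t>t_*$, then this set contains $S_*$ and is rejected. Theorem 2 gives the result.

For Proposition 2, let $(X,Y)$ denote the second part of the sample, and include the split and the first part in $\omega$. Changing the second-part entries of a column is a change in one column, so (C3) continues to hold. We are in the common setting with $n=n_2$ and $|D|=d$, and $\ell(q)=o(\sqrt d)=o(n_2)$. The bound $C\ell(k)/\sqrt d$ from the proof of Theorem 1 and the second case of Lemma 4(b) complete the argument as above. ∎

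**Proof of Theorem 3.** Take $\mathcal S=\mathcal S_1$ and $D=S^c$. By Lemma 4(a), $e^\top Ae=n\{1+o_P(1)\}$ and $|e|_\Theta^2=O_P(n)$, uniformly in $S$. Expanding $M$ and using Lemma 2(a), Lemma 2(d) and (A.4), we obtain, again uniformly,
$$Q-R=n\|\theta\|^2\{1+o_P(1)\}+O_P\big(\ell(q)+\sqrt{n\ell(q)}\,\|\theta\|\big).$$
Since $\lambda_S\asymp n\|\theta\|^2/\sqrt p$ and $\ell(q)=o(\sqrt p)$, the last term is $o_P\{\sqrt p(1+\lambda_S)\}$. Lemma 3 shows that $W_{\hat S}=O_P(1)$. Therefore (A.3), (A.9) and Lemma 4 give
$$\hat Z_{\hat S}=W_{\hat S}+\lambda_{\hat S}+o_P(1+\lambda_{\hat S}).$$
Apply Lemma 3 with $B_S=\{\|A_S\|_F\ge1/2\}$ and $t_S=z_\alpha-\lambda_S\pm\epsilon(1+\lambda_S)$. The result follows because
$$\sup_{\lambda\ge0}\big|\Phi\{\lambda-z_\alpha\pm\epsilon(1+\lambda)\}-\Phi(\lambda-z_\alpha)\big|\to0\quad\text{as }\epsilon\to0.\qquad ∎$$

**Proof of Theorem 4.** Write $\ell=\ell(q)$, $u=u_\emptyset$ and $z=X^\top u$. We work on the event $HY\ne0$, whose probability tends to one. Given $Y$, the vector $z$ is $N(0,I_p)$. Since $q/p\to0$, we have $\ell\sim q\log(p/q)$. By (A.9) and Lemma 4, $\hat Z_S=\{1+o_P(1)\}Q_S/\sqrt{2p}$ uniformly over $|S|\le q$.

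*(i)* The case $c=0$ follows from Theorem 2. Let $c>0$, so that $q\to\infty$. The $q$th largest value $h$ of $|z_j|$ satisfies
$$2\{1-\Phi(h)\}=(q/p)\{1+o_P(1)\},\qquad h^2=2\log(p/q)\{1+o_P(1)\}.$$
Given $\mathcal F$, the unselected columns are i.i.d. Each has the law of $x\sim N(0,I_n)$ conditioned on $|x^\top u|<h$. Its second moment matrix is $I-\gamma uu^\top$, where, with $\phi$ the standard normal density,
$$\gamma=\frac{2h\phi(h)}{2\Phi(h)-1}=\frac{2\ell}p\{1+o_P(1)\}.$$
By Lemma 4(a), $u^\top A_{\hat S}u\to1$ in probability. Thus each summand of $Q_{\hat S}$ has conditional mean $-\gamma\{1+o_P(1)\}$.

Under $N(0,I_n)$, the variable $x^\top A_{\hat S}x$ has variance $2\|A_{\hat S}\|_F^2=2+o_P(1)$ and a bounded fourth moment. Both properties survive conditioning on an event whose probability tends to one. The conditional Lyapunov theorem therefore applies to $Q_{\hat S}/\sqrt{2p}$, with limiting variance one and limiting mean $-\lim2\ell/\sqrt{2p}=-\sqrt2c$.

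*(ii)* All stochastic orders below are uniform over $|S|\le q$. Put
$$H_\perp=H-uu^\top,\qquad w=H_\perp Xz,\qquad \delta_S=-H_\perp X_Sz_S/n.$$
By (A.1) and a union bound, $\|z_S\|^2=O_P(\ell)$. The residual $r_S$ is proportional to $u-HX_S(X_S^\top HX_S)^{-1}z_S$. Hence (A.2) gives
$$\|\delta_S\|=O_P(\sqrt{\ell/n}),\qquad \|u_S-u-\delta_S\|=O_P(\ell/n).$$

Define $\Xi_S=A_S-A_\emptyset-u\delta_S^\top-\delta_Su^\top$. This matrix is $\mathcal F_S$-measurable and has trace zero. The difference between the two diagonal matrices in (2.2) has Frobenius norm at most $\|u_S+u\|_\infty\|u_S-u\|$. Lemma 4(a) therefore gives $\|\Xi_S\|_F=o_P(\sqrt{\ell/n})$. Applying (A.1) conditionally on $\mathcal F_S$ and taking a union bound, we obtain
$$|\operatorname{tr}(X_{S^c}^\top\Xi_SX_{S^c})|\le\|\Xi_S\|_F\,O_P(\sqrt{p\ell})=o_P(\ell\sqrt{p/n}).$$

Next, $\sum_{j\in S}x_j^\top A_\emptyset x_j=O_P(\ell)$, by Lemma 2(b) applied to the empty conditioning set. Also,
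$$u^\top X_{S^c}X_{S^c}^\top\delta_S=w^\top\delta_S+n\|\delta_S\|^2=w^\top\delta_S+O_P(\ell).$$
Since $p/n\to\infty$, these estimates combine to give
$$Q_S-Q_\emptyset=-\frac2n\sum_{j\in S}z_j\,x_j^\top w+o_P(\ell\sqrt{p/n}). \tag{A.10}$$

Given $(Y,z)$, the columns of $H_\perp X$ are i.i.d. $N(0,H_\perp)$. Thus $\|w\|^2=np\{1+o_P(1)\}$, and $w$ is conditionally independent of $H_\perp X(I-zz^\top/\|z\|^2)$. On an enlarged probability space, there is consequently a vector $\eta\sim N(0,I_p)$, independent of $z$, such that
$$X^\top w=\|w\|(\eta+\gamma'z),\qquad \gamma'=\frac{\|w\|-z^\top\eta}{\|z\|^2}=O_P(\sqrt{n/p})=o_P(1). \tag{A.11}$$

We claim that
$$\max_{|S|\le q}\sum_{j\in S}(-z_j\eta_j)=\ell\{1+o_P(1)\}. \tag{A.12}$$
For $0<a<1$, we have $\mathbb Ee^{-az_j\eta_j}=(1-a^2)^{-1/2}$. The probability that the maximum exceeds $(1+\epsilon)\ell$ is therefore at most $e^\ell(1-a^2)^{-q/2}e^{-a(1+\epsilon)\ell}$. This tends to zero when $a(1+\epsilon)>1$, because $q=o(\ell)$.

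For the lower bound, put $y=(1-\epsilon)\log(p/q)$. Then
$$\mathbb P(-z_j\eta_j>y)\ge\{1-\Phi(\sqrt y)\}^2=(q/p)^{1-\epsilon+o(1)}.$$
With probability tending to one, at least $q$ of these independent variables exceed $y$. This proves (A.12). By symmetry, (A.12) also holds with the signs reversed, so the sums are uniformly $O_P(\ell)$.

Combining (A.10)–(A.12) gives
$$\max_{|S|\le q}\frac{Q_S}{\sqrt{2p}}=\frac{Q_\emptyset}{\sqrt{2p}}+\frac{\sqrt2\,\ell}{\sqrt n}\{1+o_P(1)\}.$$
The first term converges to $N(0,1)$ by Theorem 2 with $\hat S=\emptyset$. This completes the proof. ∎

## References

Barut, E., Fan, J. and Verhasselt, A. (2016). Conditional sure independence screening. *Journal of the American Statistical Association* **111**, 1266–1277.

Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS* **90**, 5–43.

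Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *The Annals of Statistics* **41**, 802–837.

Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. *Proceedings of Machine Learning Research* **125**, 582–609.

Carpentier, A. and Verzelen, N. (2021). Optimal sparsity testing in linear regression model. *Bernoulli* **27**, 727–750.

Chen, J., Li, Q. and Chen, H. Y. (2023). Testing generalized linear models with high-dimensional nuisance parameters. *Biometrika* **110**, 83–99.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Chow, T. L. and Teugels, J. L. (1978). The sum and the maximum of i.i.d. random variables. In *Proceedings of the Second Prague Symposium on Asymptotic Statistics*, 81–92.

Cui, H., Guo, W. and Zhong, W. (2018). Test for high-dimensional regression coefficients using refitted cross-validation variance estimation. *The Annals of Statistics* **46**, 958–988.

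Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317–366.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B* **70**, 849–911.

Feng, L., Jiang, T., Li, X. and Liu, B. (2022). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. arXiv:2205.01638.

Fithian, W., Taylor, J., Tibshirani, R. and Tibshirani, R. J. (2015). Selective sequential model selection. arXiv:1512.02565.

Guo, W., Zhong, W., Duan, S. and Cui, H. (2022). Conditional test for ultrahigh dimensional linear regression coefficients. *Statistica Sinica* **32**, 1381–1409.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Last, G. and Molchanov, I. (2022). Poisson hulls. arXiv:2212.02150.

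Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the Lasso. *The Annals of Statistics* **44**, 907–927.

Nourdin, I. and Peccati, G. (2009). Stein's method on Wiener chaos. *Probability Theory and Related Fields* **145**, 75–118.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* **18**, no. 82.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *The Annals of Statistics* **37**, 2178–2201.

Yang, W., Guo, X. and Zhu, L. (2022). Score function-based tests for ultrahigh-dimensional linear models. arXiv:2212.08446.

Yüzbaşı, B. (2026). Max-test-calibrated Stein shrinkage with honest submodel selection in ultra-high-dimensional regression. arXiv:2609.23070.

Zhao, S., Witten, D. and Shojaie, A. (2021). In defense of the indefensible: A very naïve approach to high-dimensional inference. *Statistical Science* **36**, 562–577.

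Zhong, P. S. and Chen, S. X. (2011). Tests for high-dimensional regression coefficients with factorial designs. *Journal of the American Statistical Association* **106**, 260–274.

Zrnic, T. and Jordan, M. I. (2023). Post-selection inference via algorithmic stability. *The Annals of Statistics* **51**, 1666–1691.
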